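# Kernel Bandits with Unknown Noise: Variance-Optimal Regret and the Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low noise reduces the regret of a kernel bandit, but the algorithms known to attain the optimal rate must be told the noise level of each observation. We determine what is possible when nothing about the noise is disclosed. Let $T$ be the horizon and $Q$ the total noise variance.

If the noise law does not depend on the current action, one policy attains the optimal variance-dependent term for all $Q$, assuming only second moments. If the law may depend on the action, small noise-free regret forces larger regret under noise. We give upper and lower bounds for both cases that match for every kernel, up to logarithms and a noise-free term.

For the Matérn kernel of smoothness $\nu$ in dimension $d$, we identify all attainable guarantees. Put $\alpha=d/\nu$. Under $b$-sub-Gaussian noise, the best regret compatible with noise-free regret $r$ is, up to logarithms,
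$$
\min\left\{T,\ r+T\Big(\frac{Q}{T^2}\Big)^{\frac1{\alpha+2}}+T\min\Big\{\Big(\frac{Q}{Tr}\Big)^{\frac1{\alpha+1}},\Big(\frac br\Big)^{\frac1\alpha}\Big\}\right\}.
$$
One policy attains this simultaneously for all $Q$ and $b$. In particular, an unknown sub-Gaussian constant costs only logarithmic factors if and only if $d\ge2\nu$. The same results hold for Lipschitz bandits, with $\nu=1$.

## 1 Introduction

An unknown noise level creates two difficulties for a bandit learner. Visible noise slows estimation, and the learner can respond by sampling more. Noise can also be invisible: an action that almost always returns the same value may owe part of its mean to rare large rewards. Only continued sampling protects against the second difficulty, and that sampling is wasted when there is no noise.

For kernel bandits, the optimal rates are understood when the noise level is disclosed. Iwazaki and Takeno [IT25] attain the noise-free rate conjectured in [Vak22], and the optimal rate under time-varying noise. Their variance-dependent algorithms weight each observation by its variance proxy, which leaves open the case of unknown proxies. We settle this case, both for their additive noise and for the conditionally sub-Gaussian noise of [CG17], whose law may depend on the action.

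**Action-independent noise.** Let $\Gamma$ be the information gain defined in (4.1). Theorem 4.1 gives one policy with regret
$$
\widetilde O\Big(r_k+\sqrt{Q\,\Gamma(Q/T^2)}\Big)
$$
for every $Q$, where $r_k$ is a noise-free term. The second term is necessary for every kernel. For Matérn kernels the regret is $\widetilde O(\Xi(Q))$, where
$$
\Xi(Q)=\min\Big\{T,\ r_\star+Q^{\frac{\nu}{2\nu+d}}T^{\frac{d}{2\nu+d}}\Big\},
\qquad r_\star=\max\{1,T^{1-\nu/d}\}. \tag{1.1}
$$
This is optimal even among policies that know all the variances.

**Action-dependent noise.** The rate (1.1) remains attainable if the single number $Q$ is supplied. Otherwise the learner must choose how much regret to accept on noise-free problems, and this choice determines its best guarantee at every other noise level. Theorem 4.1 describes the tradeoff for every kernel under finite variance. Theorem 5.1 describes it jointly in the variance and the sub-Gaussian constant for Matérn and Lipschitz classes.

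**A threshold in the dimension.** Suppose the noise is $\rho$-sub-Gaussian for an unknown $\rho\in[0,1]$. Corollary 5.3 shows that a policy can match a learner who knows $\rho$, up to logarithms, exactly when $d\ge2\nu$. Below this threshold it gives the exact polynomial loss. For Lipschitz rewards the loss is $T^{1/6}$ on the interval and logarithmic on the square.

**Proof roadmap.** Section 3 analyzes one elimination policy for any class that admits suitable sampling designs. Sections 4 and 5 construct the designs and evaluate the resulting bound. The lower bounds are proved in Appendices A and B.

**Relation to prior work.** Optimal design with robust mean estimation comes from [CJK21]. Rare large rewards underlie the finite-arm range-adaptation lower bound of [HS23]. Section 6 attributes the other ingredients and compares assumptions.

**Scope of the claims.** The kernel, the norm bound and the horizon are known, and logarithmic factors are not optimized. The budget $Q$ sums the largest variance over actions in each round. For a general kernel we do not claim that $r_k$ is the optimal noise-free regret. For Matérn and Lipschitz classes, every term is matched up to logarithms.

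## 2 Model and quantities

The learner knows an action set $\mathcal X$, a horizon $T\ge2$, and a class $\mathcal F$ of functions with $\max f-\min f\le2$. An unknown $f\in\mathcal F$ is fixed.

Before round $t$, the environment chooses a zero-mean law $P_{t,x}$ for every action $x$. These laws may depend on past actions and observations, and they are never revealed. The learner plays $x_t$ and observes
$$
y_t=f(x_t)+\epsilon_t,\qquad \epsilon_t\sim P_{t,x_t}.
$$
Write $\operatorname{gap}(x)=\max f-f(x)$ and $R_T=\sum_t\operatorname{gap}(x_t)$.

**Noise classes.** Put $v_t=\sup_x\operatorname{Var}(P_{t,x})$. The class $\mathcal E(Q,b)$ consists of the environments for which, along every history,
$$
\sum_{t=1}^Tv_t\le Q,\qquad \int e^{u\epsilon}\,dP_{t,x}(\epsilon)\le e^{u^2b^2/2}\quad\text{for all }t,x,u.
$$
The value $b=\infty$ removes the second condition. That condition implies $v_t\le b^2$, so we always take $Q\le Tb^2$.

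The noise is *exogenous* if $P_{t,x}$ does not depend on $x$. Let $\mathcal E^{\rm ex}(Q)$ be the exogenous part of $\mathcal E(Q,\infty)$. It contains independent additive noise with sub-Gaussian proxies $\rho_t$ whenever $\sum_t\rho_t^2\le Q$.

For a policy $\pi$, let $\mathfrak R_\pi(Q,b)$ and $\mathfrak R_\pi^{\rm ex}(Q)$ be the supremum of $\mathbb E R_T$ over $f\in\mathcal F$ and the respective noise class. Write $\mathfrak R_\pi(0)$ for the noise-free value. Noise-free environments belong to every class.

**Sampling designs.** Until Section 5, $\mathcal X$ is finite and $\ell=\log(3T|\mathcal X|)$. A function $N:(0,1]\to[0,\infty)$ is a *design profile* for $\mathcal F$ if the following holds. For every nonempty $S\subseteq\mathcal X$ and every $w\in(0,1]$, there are a distribution $p$ on $S$ and functions $(\chi_x)_{x\in S}$ such that, for $X\sim p$,
$$
\mathbb E\chi_x(X)=0,\qquad \mathbb E\chi_x(X)^2\le N(w),\qquad |\chi_x(X)|\le N(w), \tag{2.1}
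$$
$$
\big|\mathbb E[\chi_x(X)f(X)]-\big(f(x)-\mathbb Ef(X)\big)\big|\le w\qquad\text{for all }f\in\mathcal F. \tag{2.2}
$$
Thus $N(w)$ acts as the number of arms at accuracy $w$.

The notation $\widetilde O,\widetilde\Theta$ hides powers of $\ell$. Constants $c,C$ are universal, except in Section 5 and Appendix B, where they may depend on $d$, $\nu$ and the kernel's length scale.

## 3 Upper bounds without noise information

For a design profile $N$, define
$$
\Psi(Q)=\sup_{0<w\le1}\min\Big\{Tw,\ wN(w)+\sqrt{QN(w)}\Big\},
$$
$$
H_r(Q,b)=\sup_{\substack{0<w\le1\\ N(w)>r/b}}\min\Big\{Tw,\ \frac{QN(w)}r\Big\}.
$$
An empty supremum is zero. The first quantity is the cost of visible noise, and the second is the cost of noise that remains undetected.

**Theorem 3.1 (One policy for all noise classes).** Let $r\ge\max\{1,\Psi(0)\}$. Algorithm 1, which receives neither $Q$ nor $b$, satisfies for all $Q,b$
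$$
\mathfrak R_\pi(Q,b)\le C\ell^{7/2}\big(r+\Psi(Q)+H_r(Q,b)\big),
\qquad
\mathfrak R^{\rm ex}_\pi(Q)\le C\ell^{7/2}\big(r+\Psi(Q)\big).
$$

### 3.1 Calibrated blocks

A *block* takes an active set $S$, an accuracy $w$, an integer $L$, a regret allowance $\beta\le Lw$ and an incumbent action $\hat x$. Let $(p,\chi)$ be a design for $(S,w)$. Put $N=N(w)$ and $q=\beta/(Lw)$, and fix any $x_0\in S$. The block lasts $2L$ rounds.

1. Choose $s$ uniformly among the first $L$ rounds. Play $x_0$ in round $s$ and record $z=y_s$. Play $\hat x$ in the other $L-1$ rounds.
2. In each of the last $L$ rounds, independently draw $I_t\sim\operatorname{Bernoulli}(q)$ and $X_t\sim p$. Play $X_t$ if $I_t=1$, and play $\hat x$ otherwise.

For $x\in S$, sum over the last $L$ rounds to form
$$
Z(x)=\frac1\beta\sum_tI_t\chi_x(X_t)(y_t-z),\qquad
U(x)=\frac1{\beta^2}\sum_tI_t\big(\chi_x(X_t)^2+N\big)(y_t-z)^2.
$$
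The statistic $Z(x)$ estimates $\mu(x)=\mathbb E[\chi_x(X)f(X)]/w$, and $U(x)$ measures its observed variability.

Set $\kappa=2^{-8}$ and $\varepsilon=2^{-22}$. The block *certifies* $x$ if $U(x)\le\kappa$. It is *misleading* for $x$ if it certifies $x$ although $|Z(x)-\mu(x)|>1$.

**Lemma 3.2 (Reliability of a block).** Condition on the history before a block that ends by round $T$, and fix $x\in S$. Put
$$
\delta_1=\frac{Nw}{\beta},\qquad \delta_2=\frac{NQ}{\beta Lw}.
$$
Suppose that $\delta_1\le\varepsilon$ and that all gaps in $S$ are at most $16w$.

(i) If $\delta_2\le\varepsilon$, the block certifies $x$ with probability at least $7/8$.

(ii) The block is misleading for $x$ with probability at most $1/8$ in each of these cases:

- (a) $\delta_2\le\varepsilon$;
- (b) $b<\infty$ and $Nb\sqrt\ell\le\varepsilon\beta$;
- (c) the noise is exogenous.

*Proof.* We omit $x$ from the notation and number the block's rounds from $1$. For $t\le L$, the actions and observations before round $t$ have the same law given $s=t$ as given $s=L$. Therefore
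$$
\mathbb E\epsilon_s^2\le\frac1L\sum_{t\le L}\mathbb E[v_t\mid s=t]
=\frac1L\,\mathbb E\Big[\sum_{t\le L}v_t\Bigm| s=L\Big]\le\frac QL.
$$
On $S$ we have $(f-z)^2\le2(16w)^2+2\epsilon_s^2$. The laws $P_{t,\cdot}$ are chosen before $(I_t,X_t)$ is drawn, so (2.1) gives
$$
\mathbb EU\le\frac{2Nq}{\beta^2}\big(512Lw^2+3Q\big)=1024\,\delta_1+6\,\delta_2. \tag{3.1}
$$
If $\delta_2\le\varepsilon$, this is at most $2^{-11}=\kappa/8$. Markov's inequality proves (i).

For (ii), let $\xi_t=I_t\chi(X_t)(y_t-z)/\beta$ for $t>L$. Since $\mathbb E\chi(X)=0$, the conditional mean of $\xi_t$ is $\mu/L$, whatever the value of $z$. Thus $Z-\mu$ is the final value of a martingale $M_t$ with increments $\xi_t-\mu/L$. Also $\sum_t\xi_t^2\le U$.

*Case (a).* We have $\mathbb E(Z-\mu)^2\le\mathbb EU\le1/8$, and Chebyshev's inequality applies.

*Case (b).* Let $\epsilon_*$ be the largest absolute noise value in the block. For $b>0$, sub-Gaussianity gives $\mathbb E\exp(\epsilon_t^2/(4b^2))\le\sqrt2$. Jensen's inequality then yields
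$$
\mathbb E\epsilon_*^2\le4b^2\log(2\sqrt2L)\le4b^2\ell,
$$
which also holds for $b=0$. Since $|\xi_t|\le N(16w+2\epsilon_*)/\beta$, it follows that $\mathbb E\max_t\xi_t^2\le544\,\varepsilon^2$.

Let $\tau$ be the first round at which the running sum of $\xi_t^2$ exceeds $\kappa$, or the last round if there is none. Then
$$
\mathbb EM_\tau^2\le\mathbb E\sum_{t\le\tau}\xi_t^2\le\kappa+\mathbb E\max_t\xi_t^2\le\frac18.
$$
On $\{U\le\kappa\}$ we have $M_\tau=Z-\mu$, so Chebyshev's inequality applies again.

*Case (c).* Put $e_t=\epsilon_t-\epsilon_s$, and write $Z-\mu=A+B$ with
$$
A=\frac1\beta\sum_tI_t\chi(X_t)\big(f(X_t)-f(x_0)\big)-\mu,\qquad
B=\frac1\beta\sum_tI_t\chi(X_t)e_t.
$$
The variable $A$ is a centered sum of independent terms, and $\mathbb EA^2\le qLN(16w)^2/\beta^2=256\,\delta_1$. Hence $\mathbb P(|A|>1/2)\le2^{-12}$.

For exogenous noise, $X_t$ is independent of $(I_t,\epsilon_t)$ given the past. We may therefore reveal $(I_t,\epsilon_t)$ before $X_t$. In this filtration the process
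$$
W_t=\frac N{\beta^2}\sum_{L<u\le t}I_ue_u^2
$$
is predictable. The $t$-th summand of $B$ has conditional mean zero and conditional variance at most $W_t-W_{t-1}$. Keeping only the summands with $W_t\le3\kappa$ gives a martingale with second moment at most $3\kappa$. Thus
$$
\mathbb P(|B|>1/2,\ W_{2L}\le3\kappa)\le12\kappa=3/64.
$$
When $I_t=1$, we have $e_t^2\le2(y_t-z)^2+512w^2$. Consequently
$$
W_{2L}\le2U+\frac{512Nw^2}{\beta^2}\sum_tI_t,
$$
and the last term has mean $512\,\delta_1$. It follows that $\mathbb P(U\le\kappa,\ W_{2L}>3\kappa)\le512\,\delta_1/\kappa\le1/32$. The three probabilities sum to less than $1/8$. ∎

### 3.2 Completing the upper bound

Let $m$ be the smallest odd integer at least $64\ell$. A *test* consists of $m$ consecutive blocks with the same inputs. It *passes* if every $x\in S$ is certified by at least $3m/4$ blocks. Let $\bar Z(x)$ be the median of the $m$ values of $Z(x)$.

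> **Algorithm 1: Elimination with a doubling regret allowance**
>
> **Input:** $T$, $r$ and the designs.
>
> 1. Set $\beta=r\sqrt\ell/\varepsilon$ and choose any $\hat x\in\mathcal X$.
> 2. For each epoch $L=1,2,4,\ldots$, until $T$ rounds have been played:
>    1. Set $S=\mathcal X$ and $w=1$.
>    2. While $\beta\le Lw$, run a test with inputs $(S,w,L,\beta,\hat x)$.
>       - If it passes, keep the $x\in S$ with $\bar Z(x)\ge\max_S\bar Z-4$, and halve $w$.
>       - If it fails, double $\beta$.
>    3. Replace $\hat x$ by any element of $S$.

*Proof of Theorem 3.1.* Let $H=H_r(Q,b)$ for the first claim and $H=0$ for the second. Put
$$
G=\frac{\sqrt\ell}{\varepsilon}\big(r+\Psi(Q)+H\big).
$$
Call a test *coarse* if $Lw>G$. Call it *regular* if it is coarse, ends by round $T$, and starts with all gaps in $S$ at most $16w$. Regularity is determined when the test starts.

*Step 1: Lemma 3.2 applies to regular tests.* Such a test has $Tw\ge Lw>G>\Psi(0)$. The definition of $\Psi(0)$ then forces $wN\le\Psi(0)\le r$, so $\delta_1\le\varepsilon$.

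One of the cases in part (ii) also holds. For the second claim, it is (c). For the first claim, (b) holds if $b<\infty$ and $N\le r/b$. Otherwise $\min\{Tw,QN/r\}\le H$. Since $Tw>H$, this gives $QN/r\le H<Lw$, and hence $\delta_2\le r/\beta\le\varepsilon$, which is (a).

If in addition $\beta>G$, part (i) applies. Indeed, $Tw>\Psi(Q)$ forces $QN\le\Psi(Q)^2$, so $\delta_2\le\Psi(Q)^2/G^2\le\varepsilon$.

*Step 2: the good event.* Call a regular test *bad* if, for some $x\in S$, either of the following occurs:

- at least $m/4$ blocks are misleading for $x$;
- $\beta>G$ and at least $m/4$ blocks fail to certify $x$.

The bounds of Lemma 3.2 hold conditionally at each block start. By the Azuma–Hoeffding inequality, a regular test is bad with probability at most $2|\mathcal X|e^{-m/32}$. At most $T$ tests are completed, so the rounds following a bad test contribute at most $4T^2|\mathcal X|e^{-2\ell}\le1$ to the expected regret.

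*Step 3: invariants.* Until a bad test has been completed, we claim that
$$
\max_{x\in S}\operatorname{gap}(x)\le16\max\{w,G/L\},\qquad \beta\le2G, \tag{3.2}
$$
and that $S$ contains a maximizer of $f$ whenever $Lw>G$.

The claims about $S$ hold at the start of each epoch, and they make every completed coarse test regular. Suppose a regular test passes and is not bad. For every $x\in S$, more than half of its blocks have $|Z(x)-\mu(x)|\le1$. By (2.2),
$$
\big|w\bar Z(x)-\big(f(x)-\mathbb Ef(X)\big)\big|\le2w.
$$
The elimination therefore keeps a maximizer, and all survivors have gap at most $8w=16(w/2)$. A test that is not coarse can only shrink $S$, and it leaves the bound $16G/L$ unchanged.

Initially $\beta\le G$. A failed test also has $\beta\le G$: for a coarse test this follows from Step 2, and for any other test $\beta\le Lw\le G$. This proves (3.2).

*Step 4: regret.* An epoch ends with $w<\beta/L\le2G/L$, so its final set has gaps at most $32G/L$. The incumbent used in epoch $L$ thus has gap at most $64G/L$. This also holds in the first epoch.

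In one block, the incumbent costs at most $128G$ and the calibration round costs at most $16G$. The probes have expected cost at most
$$
16\,qL\max\{w,G/L\}\le16\max\{\beta,G\}\le32G.
$$
Completed tests have $L\le T$, $w\ge1/T$ and $\beta\le T$. Hence at most $(1+\log_2T)^2$ tests pass, at most $1+\log_2T$ fail, and at most one is unfinished. Altogether,
$$
\mathbb ER_T\le1+176\,Gm\,(2+\log_2T)^2. \qquad\blacksquare
$$

**Corollary 3.3 (The total variance suffices).** If $Q$ is supplied, some policy has $\mathfrak R_\pi(Q,\infty)\le C\ell^{7/2}(1+\Psi(Q))$.

*Proof.* Take $r=\max\{1,\Psi(Q)\}$. For each $w$, either $Tw\le r$ or $QN(w)\le r^2$. Hence $H_r(Q,\infty)\le r$. ∎

## 4 Matching bounds for every kernel

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi(x)\in\mathbb R^{|\mathcal X|}$ and $\|\phi(x)\|\le1$. In this section $\mathcal F$ is the unit ball of the reproducing kernel Hilbert space (RKHS), with an unknown offset:
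$$
\mathcal F=\{a+\langle\theta,\phi(\cdot)\rangle:\ |a|\le1,\ \|\theta\|\le1\}.
$$
Let $C_p$ be the covariance matrix of $\phi(X)$ for $X\sim p$, and define
$$
\Gamma(\lambda)=\max_p\log\det(I+C_p/\lambda). \tag{4.1}
$$
The usual maximum information gain of $T$ observations with noise variance $T\lambda$ is half of this expression, with uncentered second moments and empirical designs.

The function $\Gamma$ is continuous and nonincreasing, and it tends to zero at infinity. The function $\lambda\Gamma(\lambda)$ is nondecreasing and tends to zero as $\lambda\to0$. Put
$$
\lambda_w=\sup\{\lambda:\lambda\Gamma(\lambda)\le w^2\},\qquad N(w)=\Gamma(\lambda_w), \tag{4.2}
$$
with $\Gamma(\infty)=0$. For this $N$, let $r_k=\max\{1,\Psi(0)\}$. Finally, define
$$
F_r(Q)=\sup_{\lambda>0}\min\Big\{T\sqrt{\lambda\Gamma(\lambda)},\ \frac{Q\,\Gamma(\lambda)}r\Big\}.
$$

**Theorem 4.1 (Every kernel).**

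(a) One policy satisfies, for all $Q>0$,
$$
\mathfrak R^{\rm ex}_\pi(Q)\le C\ell^{7/2}\Big(r_k+\sqrt{Q\,\Gamma(Q/T^2)}\Big).
$$
Every policy, even one that knows the noise law, satisfies $1+\mathfrak R_\pi^{\rm ex}(Q)\ge c\sqrt{Q\,\Gamma(Q/T^2)/\ell}$.

(b) For each $r\ge r_k$, one policy satisfies, for all $Q\ge0$,
$$
\mathfrak R_\pi(Q,\infty)\le C\ell^{7/2}\big(r+F_r(Q)\big).
$$
Every policy, with $r=\max\{1,\mathfrak R_\pi(0)\}$, satisfies $1+\mathfrak R_\pi(Q,\infty)\ge c\,(r+F_r(Q))/\ell$.

Both the upper and the lower bounds use a centered form of the Kiefer–Wolfowitz argument [KW60].

**Lemma 4.2 (Centered optimal design).** Let $p$ maximize $\log\det(I+C_p/\lambda)$ over distributions on $S$. For $X\sim p$, put
$$
u_x=(C_p+\lambda I)^{-1/2}\big(\phi(x)-\mathbb E\phi(X)\big),\qquad D=\mathbb E\|u_X\|^2.
$$
Then $\mathbb Eu_X=0$, $\mathbb E\,u_Xu_X^\top\preceq I$ and $D\le\Gamma(\lambda)$. Moreover, $\|u_x\|^2\le D$ on $S$, with equality on the support of $p$. The function $N$ in (4.2) is a design profile.

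*Proof.* The first two claims are immediate. The third follows by applying $t/(1+t)\le\log(1+t)$ to the eigenvalues of $C_p/\lambda$.

Let $g=\phi(x)-\mathbb E\phi(X)$. The distribution $(1-t)p+t\delta_x$ has covariance $(1-t)C_p+t(1-t)gg^\top$. The derivative of the objective at $t=0$ is therefore $\|u_x\|^2-D$, which must be nonpositive. Its average under $p$ is zero, so it vanishes on the support.

Now take $\chi_x(x')=\langle u_x,u_{x'}\rangle$. Then (2.1) holds with bound $D$. For $f=a+\langle\theta,\phi\rangle$,
$$
\mathbb E[\chi_x(X)f(X)]=g^\top(C_p+\lambda I)^{-1}C_p\theta
=f(x)-\mathbb Ef(X)-\lambda\big\langle u_x,(C_p+\lambda I)^{-1/2}\theta\big\rangle.
$$
The last term has absolute value at most $\sqrt{\lambda D}$. Taking $\lambda=\lambda_w$ proves (2.2). If $\lambda_w=\infty$, let $\lambda\to\infty$ along a sequence on which the designs converge. The limit satisfies (2.1) and (2.2) with $\chi=0$. ∎

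*Upper bounds in Theorem 4.1.* If $\lambda_w=\infty$, then $N(w)=0$. Otherwise $w=\sqrt{\lambda_w\Gamma(\lambda_w)}$. This gives $H_r(Q,\infty)\le F_r(Q)$. It also gives
$$
\min\{Tw,\sqrt{QN(w)}\}\le\sqrt{Q\,\Gamma(Q/T^2)},
$$
using the first entry when $\lambda_w\le Q/T^2$ and the second entry otherwise. Hence $\Psi(Q)\le\Psi(0)+\sqrt{Q\,\Gamma(Q/T^2)}$, and Theorem 3.1 with $r=r_k$ proves (a).

For (b), the inequality $\sqrt{QN}\le r+QN/r$ gives $\Psi(Q)\le2r+F_r(Q)$. Apply Theorem 3.1 again. ∎

The lower bounds are proved in Appendix A.

## 5 Adaptation on Matérn and Lipschitz classes

Let $\mathcal X=[0,1]^d$. The class $\mathcal F$ is either the RKHS unit ball of a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$, or the set of $1$-Lipschitz functions into $[-1,1]$. In the second case set $\nu=1$. Logarithmic factors are now powers of $\log T$.

With $\alpha=d/\nu$, define
$$
\Phi_r(Q,b)=\min\left\{T,\ r+T\Big(\frac{Q}{T^2}\Big)^{\frac1{\alpha+2}}+T\min\Big\{\Big(\frac{Q}{Tr}\Big)^{\frac1{\alpha+1}},\Big(\frac br\Big)^{\frac1\alpha}\Big\}\right\}.
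$$
We call the second summand the *statistical term* and the third the *hidden-noise term*. The statistical term is the one appearing in $\Xi(Q)$ in (1.1).

**Theorem 5.1 (All attainable guarantees).**

(a) One policy has $\mathfrak R_\pi^{\rm ex}(Q)=\widetilde O(\Xi(Q))$ for all $Q$. If $Q$ is supplied, the same rate is attainable on $\mathcal E(Q,\infty)$. Every policy has worst-case regret at least $c\,\Xi(Q)$ on $\mathcal E^{\rm ex}(Q)\cap\mathcal E(Q,b)$.

(b) For each $r\ge r_\star$, one policy has $\mathfrak R_\pi(Q,b)=\widetilde O(\Phi_r(Q,b))$ for all $Q,b$.

(c) For every policy, $r=\mathfrak R_\pi(0)$ satisfies $r\ge c\,r_\star$, and $\mathfrak R_\pi(Q,b)\ge c\,\Phi_r(Q,b)$ for all $Q,b$.

### 5.1 Local designs and the upper bound

We use one standard fact [Wen05, Chapter 10]. The Matérn RKHS on the cube consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, and its norm is equivalent to the smallest Sobolev norm of an extension.

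**Lemma 5.2 (Local designs).** On every finite subset of the cube, $\mathcal F$ has design profile $N(w)=Cw^{-\alpha}$. Also, some grid of size $T^{O(1)}$ contains a point of gap at most $1/T$ for every $f\in\mathcal F$.

*Proof.* Fix an integer $j>\nu$. We first show that on any cube of side $h\le1$, each $f\in\mathcal F$ is within $Ch^\nu$ of a polynomial of degree less than $j$.

A constant suffices for Lipschitz functions. In the Matérn case, take a Sobolev extension with Fourier transform $\hat f$. Cauchy–Schwarz gives
$$
\int_{|\omega|>1/h}|\hat f|\le Ch^\nu,\qquad
\int_{|\omega|\le1/h}|\omega|^j|\hat f|\le Ch^{\nu-j}.
$$
Discarding the high frequencies and taking a Taylor polynomial of the rest proves the claim. Similarly, $\int|\omega|^\gamma|\hat f|\le C$ for $\gamma=\min\{\nu,1\}/2$. Both classes are thus uniformly Hölder continuous, which gives the grid.

Given $S$ and $w$, partition the domain into at most $Cw^{-\alpha}$ cubes of side at most $c\,w^{1/\nu}$. Let $J$ be the dimension of the polynomial space. In each cell that meets $S$, restrict this space to the points of $S$ in that cell, and choose a basis. Choose as many nodes among these points as there are basis functions, maximizing the absolute determinant of the evaluation matrix.

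By Cramer's rule, each $x\in S$ then has coefficients $a_e(x)\in[-1,1]$, supported on the at most $J$ nodes $e$ of its cell, such that
$$
P(x)=\sum_ea_e(x)P(e)
$$
for every polynomial $P$ of degree less than $j$. In particular, $\sum_ea_e(x)=1$.

Let $p$ be uniform on the set $E$ of all nodes, and put $\chi_x(e)=|E|a_e(x)-1$. Then $\mathbb E\chi_x=0$, $\mathbb E\chi_x^2\le J|E|$ and $|\chi_x|\le|E|+1$, where $|E|\le Cw^{-\alpha}$. The error in (2.2) equals $|\sum_ea_e(x)f(e)-f(x)|$. This is at most $J+1$ times the polynomial approximation error, and hence at most $w$ for small enough $c$. ∎

*Upper bounds in Theorem 5.1.* Run Algorithm 1 on the grid of Lemma 5.2. This adds at most $1$ to the regret and gives $\ell=O(\log T)$. For $N(w)=Cw^{-\alpha}$, balancing the entries of each minimum yields
$$
\Psi(0)\le Cr_\star,\qquad \Psi(Q)\le C\,\Xi(Q),\qquad
H_r(Q,b)\le CT\min\Big\{\Big(\frac Q{Tr}\Big)^{\frac1{\alpha+1}},\Big(\frac br\Big)^{\frac1\alpha}\Big\}.
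$$
The last entry comes from the constraint $N(w)>r/b$. For (b), apply Theorem 3.1 with parameter $\max\{r,\Psi(0)\}$ and use $R_T\le2T$. For (a), take $r=r_\star$ for exogenous noise, and use Corollary 3.3 when $Q$ is supplied. ∎

The lower bounds are proved in Appendix B.

### 5.2 The exact loss relative to an informed learner

By Theorem 5.1(a), $\Xi(Q)$ is the minimax regret when the noise class is known, up to logarithms. Define
$$
\mathcal C_{\rm sg}=\inf_\pi\sup_{0\le\rho\le1}\frac{\mathfrak R_\pi(T\rho^2,\rho)}{\Xi(T\rho^2)},\qquad
\mathcal C_{\rm var}=\inf_\pi\sup_{0\le Q\le T}\frac{\mathfrak R_\pi(Q,1)}{\Xi(Q)}.
$$
The first ratio measures the cost of an unknown sub-Gaussian constant. The second measures the cost of an unknown variance when the noise is known to be $1$-sub-Gaussian.

Parts (b) and (c) allow us to replace the infimum over policies by an infimum over $r\ge r_\star$, and $\mathfrak R_\pi$ by $\Phi_r$. This changes each ratio by at most logarithmic factors.

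**Corollary 5.3 (Unknown sub-Gaussian constant).**
$$
\mathcal C_{\rm sg}=
\begin{cases}
\widetilde\Theta\big(T^{\frac{\alpha}{(\alpha+1)(\alpha+2)}}\big),&\alpha\le1,\\[2pt]
\widetilde\Theta\big(T^{\frac{2-\alpha}{\alpha(\alpha+1)(\alpha+2)}}\big),&1\le\alpha\le2,\\[2pt]
\widetilde\Theta(1),&\alpha\ge2.
\end{cases}
$$

*Proof.* For $\alpha\ge2$, take $r=r_\star$ and write $\rho=uT^{-1/\alpha}$. The statistical term equals $r_\star u^{2/(\alpha+2)}$, and the hidden-noise term is at most $r_\star u^{1/\alpha}$. Since $1/\alpha\le2/(\alpha+2)$, we have $u^{1/\alpha}\le1+u^{2/(\alpha+2)}$. The ratio is therefore bounded.

For $\alpha<2$, put $g=T^{\alpha/(\alpha+2)}>r_\star$. The ratio of the hidden-noise term to the statistical term is at most
$$
\rho^{\frac1\alpha-\frac2{\alpha+2}}(g/r)^{1/\alpha}\le(g/r)^{1/\alpha}.
$$
It equals this bound at $\rho=1$, where the statistical term dominates $r_\star$. At $\rho=0$ the ratio $\Phi_r/\Xi$ is $r/r_\star$, for $r\le T$. Minimizing $\max\{r/r_\star,(g/r)^{1/\alpha}\}$ gives $(g/r_\star)^{1/(\alpha+1)}$, which is the stated value. ∎

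**Corollary 5.4 (Unknown variance).** Let $\bar r=T^{\alpha/(\alpha+1)}$. One policy has $\mathfrak R_\pi(Q,1)=\widetilde O(\bar r+\Xi(Q))$ for all $Q\le T$, which is optimal whenever $Q\ge\bar r$. Over the whole range of $Q$, the loss is polynomial for every $\alpha$:
$$
\mathcal C_{\rm var}=\widetilde\Theta\Big((\bar r/r_\star)^{\frac{\alpha+1}{\alpha^2+3\alpha+1}}\Big).
$$

*Proof.* For $r=\bar r$, the hidden-noise term is at most $T\bar r^{-1/\alpha}=\bar r$. The statistical term is at least $\bar r$ exactly when $Q\ge\bar r$. This proves the first claim.

It also shows that only $r\le\bar r$ need be considered. The ratio of the hidden-noise term to the statistical term increases up to $Q=Tr^{-1/\alpha}\in[\bar r,T]$ and then decreases. Its maximum is $(\bar r/r)^\eta$, where $\eta=(\alpha+1)/(\alpha(\alpha+2))$. At that point the statistical term dominates $r_\star$. Minimizing $\max\{r/r_\star,(\bar r/r)^\eta\}$ gives $(\bar r/r_\star)^{\eta/(1+\eta)}$. ∎

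## 6 Related work

The closest results differ mainly in what the learner is told about the noise. Table 1 compares them for the Matérn kernel.

*Table 1. Regret for the Matérn kernel, omitting logarithms and the horizon cap.*

| Source | Noise information | Rate |
|---|---|---|
| [VKM+13, CJK21, LS22] | A constant noise bound is supplied | $T^{(\nu+d)/(2\nu+d)}$ |
| [IT25] | Observations are promised to be exact | $r_\star$ |
| [IT25] | Every proxy $\rho_t$ is disclosed; $V=\sum_t\rho_t^2$ | Leading term $V^{\nu/(2\nu+d)}T^{d/(2\nu+d)}$ |
| Theorem 5.1(a) | Nothing is disclosed; exogenous noise | $r_\star+Q^{\nu/(2\nu+d)}T^{d/(2\nu+d)}$ |
| Theorem 5.1(b), (c) | Nothing is disclosed; action-dependent noise | $\Phi_r(Q,b)$, with a matching lower bound |

**Heteroscedastic and unknown noise.** Known heteroscedastic noise is studied in [KK18]. Online variance estimation for kernel bandits appears in [DMP18], and noise-adaptive confidence sets appear in [JK24].

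For linear bandits in dimension $n$, unknown variances permit regret $\widetilde O(n\sqrt\Lambda+n)$, where $\Lambda$ sums the variances of the played actions [ZHZ+23]. Replacing $n$ by an information gain places that quantity outside the square root, which loses a polynomial factor for Matérn kernels. General function classes are treated in [JQRW24], which also distinguishes variances chosen before and after the action. Our budget is of the first kind, and we prove no bound in terms of $\Lambda$. Sharper simple-regret bounds for linear heteroscedastic bandits are given in [ZJW+26].

**Costs of adaptation.** Hadiji and Stoltz [HS23] use rare large rewards to prove a tradeoff for finite-arm bandits with unknown range. Related obstructions for heavy tails appear in [GMGM24]. Our hidden-noise constructions use the same mechanism. Here it is combined with the geometry of the function class and matched by an upper bound at every noise level. Tradeoffs for unknown smoothness, with a known noise level, are studied in [LC18, Had19].

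**Algorithmic ingredients.** Regularized designs with inverse-propensity estimates and robust means are due to [CJK21]. Centering features to cancel an action-independent disturbance is the approach of semiparametric bandits [KWS18].

Two further devices appear in [Zha26] for finitely many drifting arms. One is to eliminate until the surviving means lie in a short interval, so that later costs scale with its width. The other is to probe independently at a rate set by a regret allowance.

The nodes in Lemma 5.2 are barycentric spanners [AK04], and local polynomial methods for Matérn rewards appear in [SJ22]. The bump constructions and the Matérn lower bounds for known noise follow [Bul11, SBC17, IT25]. We claim no novelty for the lower bounds with known noise, and include them to keep all statements in one model.

## 7 Conclusion

When the noise law does not depend on the current action, kernel bandits need no variance information to attain the optimal variance-dependent term. When it may depend on the action, the regret accepted on noise-free problems determines the best guarantee under noise. For Matérn and Lipschitz classes, Algorithm 1 attains every feasible guarantee up to logarithms as its one parameter varies. It remains open to sharpen the logarithms, to determine the noise-free regret of an arbitrary kernel, and to treat budgets that count only the played actions.

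## Appendix A. Lower bounds for an arbitrary kernel

This appendix proves the lower bounds in Theorem 4.1. We may assume that $Q>0$ and that $\phi$ is not constant.

### A.1 A coupling bound

Let $\mathbb P_0$ be the law of the transcript when observations equal $f_0(x_t)$ exactly. Suppose an alternative environment returns $f_0(x)$ at $x$ with probability at least $1-\eta(x)$. Run the policy in both environments with the same seed. The transcripts agree until the first differing observation, so
$$
\operatorname{TV}(\mathbb P_0,\mathbb P_{\rm alt})\le\mathbb E_0\sum_t\eta(x_t). \tag{A.1}
$$

### A.2 The hard family

Fix $\lambda>0$ and apply Lemma 4.2 with $S=\mathcal X$. Choose $x_0$ in the support of $p$, and let $0<w\le\sqrt{\lambda D}/3$. For $e$ in the support, define
$$
f_0(x)=\frac wD\langle u_{x_0},u_x-u_{x_0}\rangle,\qquad
h_e(x)=\frac{2w}D\langle u_e,u_x-u_{x_0}\rangle,\qquad f_e=f_0+h_e.
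$$
Both $f_0$ and $f_e$ have the form $\langle\theta,\phi(x)-\phi(x_0)\rangle$ with $\|\theta\|\le3w/\sqrt{\lambda D}\le1$. They therefore belong to $\mathcal F$. Write $\operatorname{gap}_0$ and $\operatorname{gap}_e$ for their gaps.

Since $\|u_x\|^2\le D=\|u_{x_0}\|^2$, the point $x_0$ maximizes $f_0$, and
$$
\frac w{2D}\|u_x-u_{x_0}\|^2\le\operatorname{gap}_0(x)\le2w.
$$
Together with $\mathbb E_{e\sim p}\,u_eu_e^\top\preceq I$, this gives
$$
\mathbb E_{e\sim p}\,h_e(x)^2\le\frac{8w}D\operatorname{gap}_0(x). \tag{A.2}
$$
Thus any action that is informative about the alternatives incurs regret under $f_0$.

We also have $0\le\operatorname{gap}_e\le6w$. For every $x$,
$$
\mathbb E_{e\sim p}\operatorname{gap}_e(x)\ge\frac wD\,\mathbb E_{e\sim p}\langle u_{x_0}+2u_e,\ u_e-u_x\rangle
=\frac wD\big(2D-\langle u_{x_0},u_x\rangle\big)\ge w.
$$
Let $\mathbb P_0$ and $\mathbb P_e$ be transcript laws for environments with means $f_0$ and $f_e$. The average regret over the alternatives is at least $Tw-6Tw\,\mathbb E_{e\sim p}\operatorname{TV}(\mathbb P_0,\mathbb P_e)$. Hence
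$$
\mathbb E_{e\sim p}\operatorname{TV}(\mathbb P_0,\mathbb P_e)\le\frac1{12}
\quad\Longrightarrow\quad
\text{some alternative has expected regret at least }\frac{Tw}2. \tag{A.3}
$$

### A.3 Two choices of noise

Put $\sigma^2=Q/T$.

**Gaussian noise.** Use $\mathcal N(0,\sigma^2)$ noise in all environments. By (A.2) and the chain rule, the average of $\operatorname{KL}(\mathbb P_0,\mathbb P_e)$ is at most $8w^2T^2/(DQ)$. Pinsker's and Jensen's inequalities bound the average total variation by $2wT/\sqrt{DQ}$. Taking $\lambda=Q/T^2$ and $w=\sqrt{\lambda D}/24$ in (A.3) gives
$$
\mathfrak R^{\rm ex}_\pi(Q)\ge\sqrt{QD}/48. \tag{A.4}
$$

**Hidden noise.** Let $f_0$ be noise-free, and suppose $\mathfrak R_\pi(0)\le r$. Under $f_e$, use no noise where $h_e(x)=0$. Elsewhere write $h=h_e(x)$ and use
$$
\epsilon=\begin{cases}-h&\text{with probability }\sigma^2/(\sigma^2+h^2),\\ \sigma^2/h&\text{with probability }h^2/(\sigma^2+h^2).\end{cases}
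$$
This noise has mean zero and variance $\sigma^2$. The observation differs from $f_0(x)$ with probability at most $h^2/\sigma^2$. By (A.1) and (A.2), the average total variation is at most $8wrT/(DQ)$.

Choose $w=\min\{\sqrt{\lambda D}/3,\ DQ/(96Tr)\}$. Then (A.3) gives, for every $\lambda$,
$$
\mathfrak R_\pi(Q,\infty)\ge\frac1{192}\min\Big\{T\sqrt{\lambda D},\ \frac{QD}r\Big\}. \tag{A.5}
$$

### A.4 From effective dimension to information gain

The eigenvalues of $C_p$ are at most $1$, and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ for $t\ge0$. Hence
$$
\Gamma(\lambda)\le D\big(1+\log(1+1/\lambda)\big).
$$
Values of $\lambda$ with $T\sqrt{\lambda\Gamma(\lambda)}<1$ are covered by the additive $1$ in the theorem. For the other values, the bound $\Gamma(\lambda)\le|\mathcal X|/\sqrt\lambda$ gives $\lambda\ge(T^2|\mathcal X|)^{-2}$, and so $D\ge\Gamma(\lambda)/(4\ell)$. Substitute this into (A.4) and (A.5), and use $\mathfrak R_\pi(Q,\infty)\ge\mathfrak R_\pi(0)$. ∎

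## Appendix B. Lower bounds for Matérn and Lipschitz classes

This appendix proves the lower bounds in Theorem 5.1. All environments used here are stationary.

### B.1 The hard family

Fix a smooth bump with values in $[0,1]$, maximum $1$ and support inside the open unit cube. When it is rescaled to a cell of side $1/n$, its $H^{\nu+d/2}$ norm is at most $Cn^\nu$ and its Lipschitz constant is at most $Cn$.

Taking $n=\lfloor c\,w^{-1/\nu}\rfloor$ gives a constant $c_1\in(0,1]$ with the following property. For every $w\in(0,c_1]$, there are disjointly supported bumps $\varphi_0,\ldots,\varphi_K$ with $K\ge\max\{2,c_1w^{-\alpha}\}$, such that $\mathcal F$ contains
$$
f_0=w\varphi_0\qquad\text{and}\qquad f_i=f_0+2w\varphi_i\quad(1\le i\le K).
$$
Let $n_i$ count the plays in the support of $\varphi_i$. Under $f_i$, the regret is at least $w(T-n_i)$. Moreover, $\mathbb E_in_i\le\mathbb E_0n_i+T\operatorname{TV}(\mathbb P_0,\mathbb P_i)$, and the average of $\mathbb E_0n_i$ over $i\ge1$ is at most $T/2$. Therefore
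$$
\frac1K\sum_{i=1}^K\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\frac14
\quad\Longrightarrow\quad
\text{some alternative has expected regret at least }\frac{Tw}4. \tag{B.1}
$$

### B.2 The three terms

Fix a policy and let $r=\mathfrak R_\pi(0)$.

**The noise-free term.** On the noise-free baseline $f_0$, we have $\sum_{i\ge1}\mathbb E_0n_i\le r/w$. For noise-free alternatives, (A.1) bounds the average total variation by $r/(wK)$. Thus (B.1) shows that
$$
r\le wK/4\quad\Longrightarrow\quad r\ge Tw/4. \tag{B.2}
$$
In particular, $r\ge\frac w4\min\{K,T\}$. The choices $w=c_1$ and $w=c_1T^{-1/\alpha}$ give $r\ge c\,r_\star$.

**The statistical term.** Use Gaussian noise of variance $Q/T\le b^2$ in every environment. Then $\operatorname{KL}(\mathbb P_0,\mathbb P_i)\le2w^2T\,\mathbb E_0n_i/Q$, so the average total variation is at most $wT/\sqrt{KQ}$. This is at most $1/4$ for
$$
w=\min\Big\{c_1,\ \Big(\frac{c_1Q}{16T^2}\Big)^{\frac1{\alpha+2}}\Big\}.
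$$
By (B.1), the worst-case regret is at least $cT\min\{1,(Q/T^2)^{1/(\alpha+2)}\}$. Together with the noise-free term, this proves the lower bound in Theorem 5.1(a).

**The hidden-noise term.** Assume $Q,b>0$, and set
$$
w=\min\Big\{c_1,\ \Big(\frac{c_1Q}{16Tr}\Big)^{\frac1{\alpha+1}},\ \Big(\frac{c_1b}{8r}\Big)^{\frac1\alpha}\Big\}.
$$
If $r\le wK/4$, then (B.2) gives $\mathfrak R_\pi(Q,b)\ge r\ge Tw/4$.

Otherwise $a=8r/K$ exceeds $2w$. Keep the baseline noise-free, and let the $i$-th alternative return
$$
y=f_0(x)+a\cdot\operatorname{Bernoulli}\big(2w\varphi_i(x)/a\big).
$$
Its mean is $f_i(x)$. Its noise has variance at most $2wa$ and lies in an interval of length $a$. Since $a\le8rw^\alpha/c_1$, the choice of $w$ ensures $2waT\le Q$ and $a\le b$. By Hoeffding's lemma, the alternative belongs to $\mathcal E(Q,b)$.

By (A.1), the average total variation is at most
$$
\frac{2w}{aK}\sum_{i=1}^K\mathbb E_0n_i\le\frac{2r}{aK}=\frac14.
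$$
Thus (B.1) again gives $\mathfrak R_\pi(Q,b)\ge Tw/4$.

We have shown that $\mathfrak R_\pi(Q,b)$ is at least $r$, and at least a constant times each of the other two terms capped at $T$. This proves Theorem 5.1(c). ∎
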